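# Sharp PAC-Bayesian Bounds for Adaptive Sliced-Wasserstein Distances of Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive Sliced-Wasserstein distance (SW) averages one-dimensional transport costs over a distribution of slices that is learned from the data. Ohana et al. (2023) bounded its generalization gap with PAC-Bayesian theory. Their bound is vacuous for Dirac distributions of slices, and they left open the case of unbounded measures for orders $p>1$. We give three kinds of results: i) two-sided bounds of every order for bounded, sub-Gaussian and Bernstein-type measures, which are finite for every distribution of slices; ii) matching lower bounds for bounded and sub-Gaussian measures under the uniform prior, which determine the worst-case gap jointly in the sample size, the dimension, the covariance proxy and the KL divergence; and iii) a threshold: for sub-Gaussian measures, a dimension-free KL bound exists if and only if $p\le2$. For bounded measures, the exact rate improves on both the PAC-Bayesian bound and the sharp max-sliced bound by a factor that can be polynomial in the dimension.

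## 1 Introduction

The Wasserstein distance compares probability measures through the cost of transporting one onto the other. In high dimension it is expensive to compute and hard to estimate. The Sliced-Wasserstein distance (Rabin et al., 2012) avoids both difficulties by averaging over one-dimensional projections. Since most directions may carry little information, adaptive versions learn the distribution $\rho$ of the directions from the samples (Deshpande et al., 2019; Nguyen et al., 2021).

A learned $\rho$ may overfit, separating the samples much better than it separates the underlying measures. Ohana et al. (2023) bounded this effect by a quantity of order $\sqrt{K/n}$, up to a bias term. Here $n$ is the sample size, and $K=1+\mathrm{KL}(\rho\|\rho_0)$ for a prior $\rho_0$. One can also bound the error in the worst direction. For bounded measures this gives $1/\sqrt n$, whatever $\rho$ is (Boedihardjo, 2024).

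We ask for the true size of the gap, and find that neither approach gives it. For measures on a subset of $\mathbb R^d$ of diameter one and the uniform prior, the worst-case gap is of order
$$\frac1{\sqrt n}\,\min\Big\{1,\frac Kd\Big\}^{\min(1,\,p/2)}.$$
For $p\ge2$ and bounded $K$, this is $d$ times smaller than both earlier bounds. We also find the exact rate for sub-Gaussian measures, for every $p$ and every covariance proxy.

Two ideas lead to these results. First, we test the error on a weighted sequence of directions drawn from the prior. This retains the correlations between slices, which the usual PAC-Bayesian argument discards. Second, we prove a maximal inequality for transport costs of any order by chaining separately in each quantile tail.

Section 2 gives the background. Section 3 states the upper bounds, and Section 4 studies their optimality. All proofs are in the appendix.

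**Notations.** We fix $p\ge1$ and $\delta\in(0,1)$, and set
$$r=\min(1,p/2),\qquad \ell=\log(e/\delta),\qquad K(\rho)=1+\mathrm{KL}(\rho\|\rho_0),\qquad \Phi_b(k)=\sqrt{\frac kn}+\frac{k^b}{n^{\min(1,b)}}.$$
The Euclidean norm is $\|\cdot\|$ and the unit sphere is $\mathbb S^{d-1}$. For $\alpha\ge1$, we let $\|f\|_{\psi_\alpha(\mu)}=\inf\{t>0:\int e^{|f/t|^\alpha}d\mu\le2\}$. The measures $\mu_n,\nu_n$ are the empirical measures of independent i.i.d. samples $(x_i)_{i\le n}$ and $(y_i)_{i\le n}$ from $\mu$ and $\nu$. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $p$, and on $\alpha$ where it appears.

## 2 Background

### 2.1 Sliced-Wasserstein Distances

For $\theta\in\mathbb R^d$, let $\theta_\sharp\mu$ be the law of $\langle\theta,x\rangle$ under $\mu$. On the line, $\mathrm W_p^p(\mu,\nu)=\int_0^1|F_\mu^{-1}-F_\nu^{-1}|^p$, where $F^{-1}$ denotes the quantile function. For a probability measure $\rho$ on $\mathbb S^{d-1}$,
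$$\mathrm{SW}_p^p(\mu,\nu;\rho)=\int \mathrm W_p^p(\theta_\sharp\mu,\theta_\sharp\nu)\,d\rho(\theta).$$
We study the error along one slice and the generalization gap:
$$D(\theta)=\big|\mathrm W_p^p(\theta_\sharp\mu_n,\theta_\sharp\nu_n)-\mathrm W_p^p(\theta_\sharp\mu,\theta_\sharp\nu)\big|,$$
$$\mathrm{Gap}(\rho)=\big|\mathrm{SW}_p^p(\mu_n,\nu_n;\rho)-\mathrm{SW}_p^p(\mu,\nu;\rho)\big|\le\int D\,d\rho.$$
The function $D$ is continuous and positively homogeneous of degree $p$.

**Fixed slices.** For the uniform $\rho$, Manole et al. (2022) obtained the rate $\sqrt{\log n/n}$ under more than $2p$ moments. Tran (2026) removed the logarithm and proved minimax optimality. These results do not cover a data-dependent $\rho$.

**The worst slice.** Max-sliced rates were studied by Lin et al. (2021), Niles-Weed and Rigollet (2022) and Nietert et al. (2022). Bartl and Mendelson (2022) proved a sharp one-sample bound of order two for isotropic measures, and Boedihardjo (2024) proved sharp dimension-free bounds. Bartl and Mendelson (2026) control the error of order one uniformly over an arbitrary set of directions. When $\nu=\delta_0$, the supremum of $D$ is the error of an empirical $p$-th moment. For sub-Gaussian data and $p\ge2$, its order is known from Koltchinskii and Lounici (2017) and Al-Ghattas et al. (2025).

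### 2.2 PAC-Bayesian Theory

PAC-Bayesian bounds hold for all $\rho$ at once, at a price measured by a divergence from the prior. For SW, the reference result is the following.

**Theorem 1** (Ohana et al., 2023, Theorem 2). *Assume that, for every unit $\theta$ and every $\lambda>0$, the centered version of $\mathrm W_p^p(\theta_\sharp\mu_n,\theta_\sharp\nu_n)$ has moment generating function at most $e^{\lambda^2\varphi/n}$. Assume also that $\mathbb E\,\mathrm{Gap}(\rho)\le\psi(n)$ for every fixed $\rho$. Then, for each $\lambda>0$, with probability at least $1-\delta$, all $\rho$ satisfy*
$$\mathrm{SW}_p^p(\mu,\nu;\rho)\ge\mathrm{SW}_p^p(\mu_n,\nu_n;\rho)-\frac{\lambda\varphi}n-\frac{\mathrm{KL}(\rho\|\rho_0)+\log(1/\delta)}\lambda-\psi(n).\tag{1}$$

They apply it to bounded measures for all $p$. They treat sub-Gaussian measures, and Bernstein-type measures through a variant, for $p=1$. Their first assumption, taken at $n=1$, requires $|\langle\theta,x_1-y_1\rangle|^p$ to be sub-Gaussian. It therefore excludes nondegenerate Gaussian measures as soon as $p>1$.

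For ordinary empirical risks, bounds that remain finite at Dirac measures have been obtained by chaining (Audibert and Bousquet, 2007; Clerico et al., 2022) and by replacing KL with a transport cost (Beck et al., 2026). These works do not treat empirical Wasserstein costs.

## 3 Sharp Generalization Bounds for Adaptive Sliced-Wasserstein Distances

The geometry of the prior enters through
$$\|x\|_{\rho_0}=\|\langle\cdot,x\rangle\|_{\psi_2(\rho_0)},\qquad s=\sup_{\|x\|=1}\|x\|_{\rho_0}.$$
Every prior has $s\le(\log2)^{-1/2}$, and the uniform prior has $s\lesssim d^{-1/2}$. Table 1 gives an overview of the results.

| Setting | Ohana et al. (2023) | This work |
|---|---|---|
| Diameter $\Delta$, any $p$ | $\Delta^p\sqrt{K/n}$ | $\Delta^p(\kappa/d)^r/\sqrt n$ (sharp) |
| Sub-Gaussian, $p=1$ | $\sigma\sqrt{(K+\log n)/n}$ | $\sqrt{\kappa\tau/(dn)}$ (sharp) |
| Sub-Gaussian, $p>1$ | open | $\mathcal R(\kappa)$, see (3) (sharp) |
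| Bernstein, $p>1$ | open | Theorem 5 |

*Table 1. Orders of the bounds for the uniform prior and fixed $\delta$. Here $\kappa=\min(K,d)$, and $\sigma^2$ and $\tau$ are the operator norm and trace of the covariance proxy.*

### 3.1 A Generic Bound from Maximal Inequalities

Our generic bound turns a maximal inequality over fixed sets of slices into a PAC-Bayesian statement. For an integrable random vector $\xi$, write $w(T)=\mathbb E\sup_{\theta\in T}|\langle\theta,\xi\rangle|$.

**Theorem 2.** *Let $N:\mathbb R^d\to\mathbb R_+$ be a random continuous function that is positively homogeneous of degree one. Assume that $\mathbb P(\max_TN>w(T))\le\delta/5$ for every finite $T\subset\mathbb R^d$. Then, for any prior $\rho_0$, with probability at least $1-\delta$,*
$$\|N\|_{\psi_2(\rho_0)}\le C\,\mathbb E\|\xi\|_{\rho_0}\qquad\text{and}\qquad\sup_{\mathbb S^{d-1}}N\le\mathbb E\|\xi\|.$$
*On this event, with the convention $0\cdot\infty=\infty$, all $\rho$ satisfy*
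$$\int N^2d\rho\lesssim\min\big\{(\mathbb E\|\xi\|_{\rho_0})^2K(\rho),\ (\mathbb E\|\xi\|)^2\big\}.$$

To apply it to SW, we need a maximal inequality for $D$. Fix $\alpha\ge1$ and a seminorm $\|\cdot\|_*$ on $\mathbb R^d$, and let $\beta=\max(1/2,1/\alpha)$.

**Definition 1.** Let $v>0$ and $k\ge1$. A finite set $T$ is *$(v,k)$-regular* if $\max_T\|\theta\|_*\le v$ and there are maps $\pi_j:T\to T$, $j\ge0$, equal to the identity for large $j$, such that
$$\log\#\pi_j(T)\le2^jk,\qquad\sum_{j\ge0}2^{\beta j}\|\theta-\pi_j\theta\|_*\le v\quad\text{for all }\theta\in T.$$

**Proposition 1.** *Assume that, for every $\theta$, the $\psi_\alpha$ norms of $\langle\theta,\cdot\rangle$ under $\mu$ and $\nu$ are at most $\|\theta\|_*$. If $T$ is $(v,k)$-regular, then with probability at least $1-Ce^{-k}$,*
$$\max_TD\lesssim v^p\,\Phi_{p/\alpha}(k).$$

**Discussion.** The proof of Theorem 2 rests on an equivalence between an Orlicz norm and a weighted maximum of independent copies, of the kind studied by Gordon et al. (2002). It also reflects the principle that about $e^{\mathrm{KL}}$ draws from a prior represent a posterior (Chatterjee and Diaconis, 2018).

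For $p=1$, estimates like Proposition 1 are due to Boedihardjo (2024) and Bartl and Mendelson (2026). For $p>1$, quantile errors are multiplied by an unbounded weight, so they must be shown to decay in the tails. Tran (2026) proves such a decay in expectation for one direction. We prove it uniformly over $T$, without a logarithmic loss in $n$ or $k$.

### 3.2 Application to Bounded Measures

We begin with order one, where boundedness is not needed. Let $W_\mu(\theta)=\mathrm W_1(\theta_\sharp\mu_n,\theta_\sharp\mu)$ and $\Lambda_\mu=\int_0^\infty\sqrt{\mu(\|x\|>t)}\,dt$.

**Proposition 2.** *If $\Lambda_\mu<\infty$, then*
$$\mathbb E\|W_\mu\|_{\psi_2(\rho_0)}\lesssim\frac{s\Lambda_\mu}{\sqrt n},\qquad\mathbb E\sup_{\mathbb S^{d-1}}W_\mu\lesssim\frac{\Lambda_\mu}{\sqrt n}.$$

The second inequality is essentially that of Boedihardjo (2024). The first one produces the gain in the next theorem.

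**Theorem 3.** *Let $\mu,\nu$ be supported in a common set of diameter $\Delta$, and let $\rho_0$ be any prior. With probability at least $1-\delta$, all $\rho$ satisfy*
$$\mathrm{Gap}(\rho)\lesssim\Delta^p\,\min\{1,\,s^2K(\rho)\}^{r}\,\sqrt{\frac\ell n}.\tag{2}$$

Proposition 2 also covers heavy tails. Suppose that all unit projections of $\mu$ and $\nu$ have $L^q$ norm at most $\sigma$, for some $q>2$. Then $\Lambda_\mu,\Lambda_\nu\le C_q\sigma\sqrt d$. For $p=1$ and the uniform prior, Lemma A1 gives
$$\mathbb E\sup_\rho\frac{\mathrm{Gap}(\rho)}{\sqrt{\min(K(\rho),d)}}\le\frac{C_q\,\sigma}{\sqrt n}.$$
Thus the sub-Gaussian dependence on KL needs only $2+\varepsilon$ moments.

### 3.3 Application to Sub-Gaussian Measures

**Definition 2.** Let $\Sigma\ne0$ be positive semidefinite, and let $\|\theta\|_\Sigma=\|\Sigma^{1/2}\theta\|$. A measure $\mu$ is *$\Sigma$-sub-Gaussian* if $\|\langle\theta,\cdot\rangle\|_{\psi_2(\mu)}\le\|\theta\|_\Sigma$ for all $\theta$. We write $\sigma^2=\|\Sigma\|_{\mathrm{op}}$ and $\tau=\operatorname{tr}\Sigma$.

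The condition of Ohana et al. (2023) corresponds to centered measures and a multiple of the identity. For $1\le\kappa\le d$, define
$$\mathcal R(\kappa)=\Big(\frac\tau d\Big)^{p/2}\sqrt{\frac\kappa n}+\Big(\frac\kappa d\Big)^{r}\Big(\sigma^{p-1}\sqrt{\frac\tau n}+\frac{\tau^{p/2}}{n^r}\Big).\tag{3}$$

**Theorem 4.** *Let $\mu,\nu$ be $\Sigma$-sub-Gaussian, and let $\rho_0$ be any prior. Put $V(\rho)=\min\{\sigma^2K(\rho),\,s^2\tau K(\rho),\,\tau\}$. With probability at least $1-\delta$, all $\rho$ satisfy*
$$\mathrm{Gap}(\rho)\lesssim\sigma^{p-1}\sqrt{\frac{V(\rho)}n}+\tau^{p/2-r}\Big(\frac{V(\rho)}n\Big)^r+\sigma^p\Phi_{p/2}(\ell).\tag{4}$$
*If $\rho_0$ is uniform, then on the same event, with $\kappa=\min(K(\rho),d)$,*
$$\mathrm{Gap}(\rho)\lesssim\mathcal R(\kappa)+\Big\{\Big(\frac\tau d\Big)^{p/2}+\sigma^p\Big(\frac\kappa d\Big)^r\Big\}\Phi_{p/2}(\ell).\tag{5}$$

Even for $p=1$, (5) replaces the largest eigenvalue $\sigma^2$ in front of the KL divergence by the average eigenvalue $\tau/d$. For Dirac measures, (4) gives a dimension-free two-sample bound for max-SW of every order.

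### 3.4 Application to Measures with Bernstein Moment Conditions

The Bernstein condition requires $\int|\langle\theta,x\rangle|^md\mu\le\sigma_0^2\,m!\,b_0^{m-2}/2$ for all unit $\theta$ and all integers $m\ge2$. It implies that unit projections have $\psi_1$ norm at most $C(\sigma_0+b_0)$. We treat all $\psi_\alpha$ conditions at once.

For $b\le1$, let $K_b=K$. For $b>1$, let
$$K_b(\rho)=1+\Big\|\log_+\frac{d\rho}{d\rho_0}\Big\|_{L^b(\rho)},$$
with value $+\infty$ if $\rho$ has no density.

**Theorem 5.** *Let $\alpha\ge1$ and $b=p/\alpha$. Assume that all unit projections of $\mu$ and $\nu$ have $\psi_\alpha$ norm at most $\sigma$. For any prior, with probability at least $1-\delta$, all $\rho$ satisfy*
$$\mathrm{Gap}(\rho)\lesssim\sigma^p\,\Phi_b\big(\min\{K_b(\rho),d\}+\ell\big).$$

Taking $\alpha=1$ covers Bernstein-type measures for every $p$. Taking $\alpha=2p$ covers the tails allowed by Theorem 1, with the rate $\sigma^p\sqrt{(\min(K,d)+\ell)/n}$ and no separate bias term.

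## 4 Optimality of the Generalization Bounds

In this section $\rho_0$ is uniform. For a class $\mathcal C$ of pairs of measures, define the worst-case gap
$$\mathcal S_\kappa(\mathcal C)=\sup_{(\mu,\nu)\in\mathcal C}\ \mathbb E\sup_{\rho:\ \mathrm{KL}(\rho\|\rho_0)\le\kappa}\mathrm{Gap}(\rho).$$
Let $\mathcal C_\Delta$ and $\mathcal C_\Sigma$ be the classes of Theorems 3 and 4.

**Theorem 6.** *For all $n,d\ge1$, all $\Delta$ and $\Sigma$, and all $1\le\kappa\le d$,*
$$\mathcal S_\kappa(\mathcal C_\Delta)\asymp\frac{\Delta^p}{\sqrt n}\Big(\frac\kappa d\Big)^r,\qquad\mathcal S_\kappa(\mathcal C_\Sigma)\asymp\mathcal R(\kappa).$$
*For $d<\kappa\le\infty$, the orders are those at $\kappa=d$.*

For $\Sigma=I_d$, the rate is $\sqrt{\kappa/n}+(\kappa/n)^{p/2}$ when $p\le2$. When $p>2$, it is $\sqrt{\kappa/n}+\kappa\,d^{p/2-1}/n$. The dimension appears because $\rho$ can put mass of order $\kappa/d$ on directions aligned with a single sample point. The same mechanism decides how far (1) extends.

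**Corollary 1.**

*(i) Let $p\le2$, and let $\mu,\nu$ be $\sigma^2I_d$-sub-Gaussian. For every prior and every $0<\lambda\le cn/\sigma^p$, the conclusion of Theorem 1 holds with $\varphi=C\sigma^{2p}$ and $\psi(n)=C\sigma^p/\sqrt n$.*

*(ii) Let $p>2$, and fix $n$, $\lambda$ and $\delta$. Take $\mu=\mathcal N(0,I_d)$, $\nu=\delta_0$ and the uniform prior. No finite $\varphi$ and $\psi(n)$ independent of $d$ make that conclusion hold for all $d$.*

**Tuning $\lambda$.** The PAC-SW procedure of Ohana et al. (2023) maximizes $\mathrm{SW}_p^p(\mu_n,\nu_n;\rho)-\mathrm{KL}(\rho\|\rho_0)/\lambda$ over a family $\mathcal F$. Consider bounded measures and $p\ge2$, and take $\lambda=c\,d\,\Delta^{-p}\sqrt{n/\ell}$. Then (2) gives $\mathrm{Gap}(\rho)\le K(\rho)/\lambda$ for all $\rho$. Using this twice, a maximizer $\hat\rho$ satisfies, with probability at least $1-\delta$,
$$\mathrm{SW}_p^p(\mu,\nu;\hat\rho)\ge\sup_{\rho\in\mathcal F}\Big\{\mathrm{SW}_p^p(\mu,\nu;\rho)-\frac{2K(\rho)}\lambda\Big\}.$$
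For fixed $\Delta$ and $\delta$, the penalty is smaller by a factor of order $d$ than with the customary choice $\lambda=\sqrt n$.

## 5 Conclusion

We obtained two-sided generalization bounds for adaptive SW of every order. Under the uniform prior, they give the exact worst-case rates for bounded and sub-Gaussian measures. The constants were not optimized, and they would have to be made explicit to produce numerical certificates. We also do not claim that Theorem 5 is sharp for Bernstein-type measures under the uniform prior.

## A1 Preliminaries

### A1.1 Classical Tools

**(T1) Majorizing measures** (Talagrand, 2021). Let $\xi$ be a centered Gaussian vector, let $\|\theta\|_*^2=\mathbb E\langle\theta,\xi\rangle^2$, and let $T$ be finite. There are sets $T_i\subset T$ with $\#T_i\le2^{2^i}$ such that $\sum_{i\ge0}2^{i/2}\operatorname{dist}_*(\theta,T_i)\le Cw(T)$ for all $\theta\in T$.

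Let $\pi_j$ be a nearest-point map onto $T_{j+\lfloor\log_2k\rfloor}$, replaced by the identity once $\log\#T\le2^jk$. This shows that, for $\beta=1/2$,
$$T\text{ is }(v,k)\text{-regular whenever }v\ge\max_T\|\theta\|_*\text{ and }k\ge1+Cw(T)^2/v^2.\tag{A1}$$

**(T2) Bounded differences** (McDiarmid, 1989). A function of independent variables with differences bounded by $c_i$ exceeds its mean by more than $(t\sum c_i^2/2)^{1/2}$ with probability at most $e^{-t}$.

**(T3) Bernstein's inequality in Banach spaces** (Yurinskii, 1976). Let $\bar\zeta$ be the average of $n$ i.i.d. centered vectors in a separable Banach space. Assume $\mathbb E\|\zeta_1\|^m\le m!\,\varsigma^2H^{m-2}/2$ for all integers $m\ge2$. With probability at least $1-e^{-t}$,
$$\|\bar\zeta\|\le\mathbb E\|\bar\zeta\|+C\big(\varsigma\sqrt{t/n}+Ht/n\big).$$

**(T4) Concentration on the sphere** (Vershynin, 2018). Under the uniform measure, a centered 1-Lipschitz function has $\psi_2$ norm at most $C/\sqrt d$.

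**(T5) Monotone coupling** (Santambrogio, 2015). On the line, the quantile coupling minimizes the expectation of any nonnegative convex function of the difference. Apply this to $(|\cdot|-t)_+$. For integrable variables $U,U'$ on one probability space, any $I\subset(0,1)$ of measure at most $a$, and any $t\ge0$, we get
$$\int_I|F_U^{-1}-F_{U'}^{-1}|\le at+\mathbb E(|U-U'|-t)_+.\tag{A2}$$

### A1.2 Change of Measure and Sampling from the Prior

**Lemma A1.** *If $Z\ge0$ and $\int e^Zd\rho_0\le M$, then $\int Z\,d\rho\le\mathrm{KL}(\rho\|\rho_0)+\log M$. For $b>1$, we also have $\|Z\|_{L^b(\rho)}\le K_b(\rho)+\log M+C_b$. In particular, $\int N^2d\rho\le\|N\|_{\psi_2(\rho_0)}^2K(\rho)$ for every measurable $N$.*

*Proof.* The first claim is the Donsker–Varadhan inequality, and the last follows from it. Let $f=d\rho/d\rho_0$. Markov's inequality gives $\rho(Z>\log f+\log M+t)\le e^{-t}$, which implies the second claim. ∎

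Draw $\theta_1,\theta_2,\dots$ i.i.d. from $\rho_0$, independently of everything else, and set
$$\Theta=\big\{\theta_j/\sqrt{\log(ej)}:\ j\ge1\big\}.$$

**Lemma A2.** *Let $N\ge0$ be a deterministic continuous function that is positively homogeneous of degree one.*

*(a) $(\mathbb E\sup_\Theta N^4)^{1/4}\lesssim\|N\|_{\psi_2(\rho_0)}$.*

*(b) If $\mathbb P(\sup_\Theta N\le t)\ge1/4$, then $\|N\|_{\psi_2(\rho_0)}\lesssim t$. In particular, $\|N\|_{\psi_2(\rho_0)}\lesssim\mathbb E\sup_\Theta N$.*

*Proof.* For $z\ge2$, a union bound gives
$$\mathbb P\big(\sup\nolimits_\Theta N>z\|N\|_{\psi_2(\rho_0)}\big)\le\sum_j2(ej)^{-z^2}\le4e^{-z^2}.$$
This proves (a).

For (b), let $q_J=\rho_0(N>t\sqrt{\log(eJ)})$. The first $J$ draws give $1/4\le(1-q_J)^J$, so $q_J\le(\log4)/J$. Taking $J=\lfloor e^{z^2-1}\rfloor$ yields $\rho_0(N>tz)\le Ce^{-z^2}$ for $z\ge1$, as required. The last claim follows from Markov's inequality. ∎

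## A2 Postponed Proofs for Section 3

### A2.1 Proof of Theorem 2

By increasing limits, the assumption extends to countable sets $T$. A countable dense subset of the sphere gives $\sup_{\mathbb S^{d-1}}N\le\mathbb E\|\xi\|$ outside an event of probability $\delta/5$.

Lemma A2(a), applied for fixed $\xi$, gives $\mathbb Ew(\Theta)\lesssim\mathbb E\|\xi\|_{\rho_0}$. Hence $\mathbb P(w(\Theta)\le t)\ge1/2$ for $t=C\,\mathbb E\|\xi\|_{\rho_0}$.

Conditioning on $\Theta$ shows that $\mathbb P(\sup_\Theta N>w(\Theta))\le\delta/5$. By Markov's inequality, outside an event of probability $4\delta/5$,
$$\mathbb P\big(\sup\nolimits_\Theta N>w(\Theta)\mid N\big)\le1/4.$$
In that case $\mathbb P(\sup_\Theta N\le t\mid N)\ge1/4$, and Lemma A2(b) gives $\|N\|_{\psi_2(\rho_0)}\lesssim t$. Lemma A1 completes the proof. ∎

### A2.2 Proof of Proposition 1

By homogeneity, assume $v=1$. Let $L(u)=\log(e/u)$. Let $Q_\theta(u)=F^{-1}_{\theta_\sharp\mu}(1-u)$, define $\hat Q_\theta$ in the same way from $\mu_n$, and set $h_\theta=\hat Q_\theta-Q_\theta$. For $\theta\in T$ and $u\le1/2$, we have $|Q_\theta(u)|\lesssim L(u)$, and likewise for $\nu$.

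As in Manole et al. (2022) and Tran (2026), we start from the inequality
$$\big||y+z|^p-|y|^p\big|\lesssim|y|^{p-1}|z|+|z|^p.$$
We may exchange $\mu$ with $\nu$, and $T$ with $-T$. It therefore suffices to prove that, with probability at least $1-Ce^{-k}$,
$$\max_{\theta\in T}\int_0^{1/2}\big(L^{p-1}|h_\theta|+|h_\theta|^p\big)\,du\lesssim\Phi_b(k),\qquad b=p/\alpha.\tag{A3}$$

Write $\theta^j=\pi_j\theta$ and $\eta_j=\|\theta^{j+1}-\theta^j\|_*$. Then $\sum_j2^{\beta j}\eta_j\le2$. At level $j$ there are at most $e^{3\cdot2^jk}$ pairs $(\theta^j,\theta^{j+1})$.

**Step 1: extreme quantiles.** This step follows the treatment of large coordinates in Mendelson (2016) and Bartl and Mendelson (2022). For $1\le m\le n$, consider the seminorm
$$[z]_m=\max_{\#I=m}\Big(\sum_{i\in I}|\langle z,x_i\rangle|^\alpha\Big)^{1/\alpha}.$$
The exponential Markov inequality and the bound $\log\binom nm\le mL(m/n)$ give
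$$\mathbb P\Big(\exists m:\ [z]_m^\alpha>\|z\|_*^\alpha\big(t+3mL(m/n)\big)\Big)\le e^{-t}.$$
Apply this to every $\theta^0$ with $t=4k$, and to every increment of level $j$ with $t=4\cdot2^jk$. With probability at least $1-Ce^{-k}$, for all $\theta$, $j$ and $m$,
$$[\theta^{j+1}-\theta^j]_m\lesssim\big(2^jk+mL(m/n)\big)^{1/\alpha}\eta_j,\qquad[\theta]_m^\alpha\lesssim k+mL(m/n).\tag{A4}$$
The second bound follows by summing along the chain.

Let $t_m$ be the $m$-th largest of the numbers $|\langle\theta,x_i\rangle|$. By (A4),
$$t_m\lesssim(k/m)^{1/\alpha}+L(m/n).\tag{A5}$$
Moreover, $|\hat Q_\theta(u)|\le t_{\lceil un\rceil}$ for almost every $u\le1/2$.

Set $a_0=\min(1/2,80k/n)$ and $m_0=\lceil a_0n\rceil$, so that $m_0\le\min(n,81k)$. The contribution of $(0,a_0)$ to (A3) is at most a constant times
$$\int_0^{a_0}L^p\,du+\frac1n\sum_{m\le m_0}t_m^p.$$
The integral is $\lesssim\sqrt{a_0}\lesssim\sqrt{k/n}$. If $b>1$, then (A5) bounds the second term by $C(k^b/n+\sqrt{k/n})$. If $b\le1$, Hölder's inequality bounds it by
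$$\frac{m_0^{1-b}}n[\theta]_{m_0}^p\lesssim\Big(\frac kn\Big)^b+\frac{m_0}nL\Big(\frac{m_0}n\Big)\lesssim\Phi_b(k).$$

If $a_0=1/2$, we are done. Otherwise, (A5) gives $|h_\theta|\lesssim L$ on $[a_0,1/2]$, so the integrand there is $\lesssim L^{p-1}|h_\theta|$. We will prove that, for all $\theta\in T$ and all $a=2^{-i}\in[a_0,1/2]$,
$$\int_0^a|h_\theta|\,du\lesssim L(a)^2\sqrt{ak/n}.\tag{A6}$$
Summing over the intervals $[a/2,a]$ then gives (A3), because $\sum_aL(a)^{p+1}\sqrt a\lesssim1$.

**Step 2: reduction to a net.** Fix such an $a$, and write $L=L(a)$ and $m=\lceil an\rceil$. Apply (A2) under $\mu$ with $t=L\|\theta-\theta'\|_*$. Apply it also under $\mu_n$, with $t$ equal to the $m$-th largest of the numbers $|\langle\theta-\theta',x_i\rangle|$. For any $I$ of measure at most $a$, we obtain
$$\int_I|Q_\theta-Q_{\theta'}|\lesssim aL\|\theta-\theta'\|_*,\qquad\int_I|\hat Q_\theta-\hat Q_{\theta'}|\le\frac{m^{1-1/\alpha}}n[\theta-\theta']_m.\tag{A7}$$

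Let $J\ge0$ be the largest integer with $2^Jk\le an/80$, so that $m\asymp an\asymp2^Jk$. We have $\|\theta-\theta^J\|_*\le2^{-J/2}$. By (A4),
$$[\theta-\theta^J]_m\lesssim Lm^{1/\alpha}\sum_{j\ge J}2^{\beta(j-J)}\eta_j\lesssim Lm^{1/\alpha}2^{-J/2}.$$
Hence (A7) gives
$$\int_0^a|h_\theta-h_{\theta^J}|\lesssim aL2^{-J/2}\lesssim L\sqrt{ak/n}.$$
It remains to prove (A6) for $\theta^J$.

**Step 3: passing to distribution functions.** Define
$$q_\theta=\frac4a\int_{5a/4}^{3a/2}Q_\theta\,du,\qquad R_\theta(x)=(\langle\theta,x\rangle-q_\theta)_+,\qquad S_\theta(t)=(\mu_n-\mu)(R_\theta>t).$$
We view $S_\theta$ as an element of $L^1(\mathbb R_+)$, and note that $R_0=0$ and $S_0=0$. Monotonicity of $Q_\theta$ and (A7) give
$$\mu(\langle\theta,x\rangle\ge q_\theta)\ge\frac{5a}4,\qquad\mu(R_\theta>0)\le\frac{3a}2,\qquad|q_\theta-q_{\theta'}|\lesssim L\|\theta-\theta'\|_*.$$

By Chernoff's bound, $\mu_n(\langle\theta,x\rangle\ge q_\theta)\ge a$ except with probability $e^{-an/40}$. This holds for all $\theta\in\pi_J(T)$ except with probability $e^{-an/80}$. These probabilities sum over $a$ to at most $Ce^{-k}$.

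On the remaining event, for $\theta\in\pi_J(T)$, both $Q_\theta$ and $\hat Q_\theta$ are at least $q_\theta$ on $(0,a)$. Therefore
$$\int_0^a|h_\theta|\le\int_0^1\big|(\hat Q_\theta-q_\theta)_+-(Q_\theta-q_\theta)_+\big|=\|S_\theta\|_{L^1}.\tag{A8}$$
The equality holds because both sides are the $\mathrm W_1$ distance between the laws of $R_\theta$ under $\mu_n$ and $\mu$.

**Step 4: chaining in $L^1$.** Let $\theta,\theta'\in T\cup\{0\}$, and set $\eta=\|\theta-\theta'\|_*$ and $Y=|R_\theta-R_{\theta'}|$. Then $\mu(Y>0)\le3a$ and $Y\le|\langle\theta-\theta',x\rangle|+CL\eta$.

For a large enough $C'$ and $t\ge1$, we thus have $\mu(Y>C'L\eta t)\le2e^{-2Lt}\le2ae^{-t}$. For $t\le1$, this measure is at most $3a$. Integrating the tail,
$$\int Y^i\,d\mu\le Ca\,i!\,(C'L\eta)^i\qquad\text{for all integers }i\ge1.\tag{A9}$$
Taking $\theta'=0$ gives in particular $\int R_\theta^4\,d\mu\lesssim aL^4$.

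Let $g(t)=\int|\mathbf 1_{R_\theta>t}-\mathbf 1_{R_{\theta'}>t}|\,d\mu$. The variance bound at each $t$, the Cauchy–Schwarz inequality and (A9) give
$$\begin{aligned}\sqrt n\,\mathbb E\|S_\theta-S_{\theta'}\|_{L^1}&\le\int_0^\infty\sqrt g\,dt\lesssim\Big(\int_0^\infty(1+t^2)g\,dt\Big)^{1/2}\\&\le\Big(\int Y(1+R_\theta^2+R_{\theta'}^2)\,d\mu\Big)^{1/2}\lesssim\sqrt{aL^3\eta}.\end{aligned}$$

The difference $S_\theta-S_{\theta'}$ is an average of i.i.d. centered vectors with norms at most $Y(x_i)+\int Yd\mu$. By (A9), (T3) applies with $\varsigma=CL\eta\sqrt a$ and $H=CL\eta$. Take $t=4\cdot2^jk+L$ with $j\le J$, and recall that $2^jk\le an$. Except with probability $e^{-t}$,
$$\|S_\theta-S_{\theta'}\|_{L^1}\lesssim L^2\sqrt{a/n}\,\big(\sqrt\eta+\eta\sqrt{2^jk}\big).$$

Use this for all pairs $(0,\theta^0)$ with $j=0$, and for all pairs $(\theta^j,\theta^{j+1})$ with $j<J$. The total failure probability, summed also over $a$, is at most $C\sum_a\sum_je^{-2^jk-L(a)}\lesssim e^{-k}$.

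Finally, $\sum_j2^{j/2}\eta_j\le2$, and hence $\sum_j\sqrt{\eta_j}\lesssim1$. Summing along the chain gives $\|S_{\theta^J}\|_{L^1}\lesssim L^2\sqrt{ak/n}$. Together with (A8), this proves (A6). ∎

### A2.3 Proof of Proposition 2

Like Boedihardjo (2024), we symmetrize and then use majorizing measures conditionally on the sample. Let $\chi_y(t)=\mathbf 1_{t<y}-\mathbf 1_{t<0}$. Then $\|\chi_y-\chi_{y'}\|_{L^1}=|y-y'|$, and
$$W_\mu(\theta)=\Big\|\frac1n\sum_i\big(\chi_{\langle\theta,x_i\rangle}-\mathbb E\chi_{\langle\theta,x_i\rangle}\big)\Big\|_{L^1(\mathbb R)}.$$

First fix points $z_1,\dots,z_m$ in the unit ball. With independent uniform signs $\varepsilon_i$ and standard Gaussian variables $g_i$, set
$$S_\theta=m^{-1/2}\sum_i\varepsilon_i\chi_{\langle\theta,z_i\rangle},\qquad N(\theta)=\|S_\theta\|_{L^1},\qquad\xi=m^{-1/2}\sum_ig_iz_i.$$
The function $N$ is continuous and positively homogeneous. Let $\|\theta\|_*^2=\mathbb E\langle\theta,\xi\rangle^2$. For a finite set $T$, let
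$$B=\max_{\theta\in T}\Big(\frac1m\sum_i\langle\theta,z_i\rangle^4\Big)^{1/4}\ge\max_T\|\theta\|_*.$$
We claim that
$$\mathbb E\max_TN\lesssim B+w(T).\tag{A10}$$

We may assume $B>0$. Let $\theta,\theta'\in T\cup\{0\}$, $\eta=\|\theta-\theta'\|_*$ and $g=m^{-1}\sum_i|\chi_{\langle\theta,z_i\rangle}-\chi_{\langle\theta',z_i\rangle}|$. The $i$-th summand is supported where $t^2\le\langle\theta,z_i\rangle^2+\langle\theta',z_i\rangle^2$. Two uses of the Cauchy–Schwarz inequality therefore give
$$\mathbb E\|S_\theta-S_{\theta'}\|_{L^1}\le\int\sqrt g\,dt\le\Big(\pi B\int(1+t^2/B^2)\,g\,dt\Big)^{1/2}\le\sqrt{3\pi B\eta}.$$
By (T2), this norm exceeds its mean by more than $\eta\sqrt{2t}$ with probability at most $e^{-t}$.

By (A1), $T$ is $(B,k)$-regular for every $k\ge1+Cw(T)^2/B^2$. Take $t=4\cdot2^jk$ at level $j$, and sum along the chain as in Step 4. This gives $\max_TN\lesssim B\sqrt k$ with probability at least $1-Ce^{-k}$. Integrating over $k$ proves (A10). It extends to countable $T$ by monotone convergence.

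If $T$ is dense in the sphere, then $B\le1$ and $w(T)\le\mathbb E\|\xi\|\le1$. If $T=\Theta$, then Lemma A2(a) gives $\mathbb EB^4\lesssim s^4$ and $\mathbb Ew(\Theta)\lesssim s$. With Lemma A2(b), we conclude that
$$\mathbb E\sup_{\mathbb S^{d-1}}N\lesssim1,\qquad\mathbb E\|N\|_{\psi_2(\rho_0)}\lesssim s.\tag{A11}$$

We now return to $W_\mu$. Both quantities in the proposition are seminorms of a centered i.i.d. sum, so symmetrization costs a factor of two. Split the sample into the shells $2^{i-1}<\|x\|\le2^i$, $i\in\mathbb Z$, and let $m_i$ be the number of points in shell $i$. Apply (A11) conditionally to each rescaled shell. The result follows from the triangle inequality and
$$\frac1n\sum_i2^i\,\mathbb E\sqrt{m_i}\le\frac1{\sqrt n}\sum_i2^i\sqrt{\mu(\|x\|>2^{i-1})}\le\frac{4\Lambda_\mu}{\sqrt n}.\qquad∎$$

### A2.4 Proof of Theorem 3

After translating and scaling, we may assume that $\Delta=1$ and that the supports lie in the unit ball. Put $\epsilon=\sqrt{\ell/n}$ and $W=W_\mu+W_\nu$.

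Replacing a sample point $x$ by $x'$ changes $W(\theta)$ by at most $|\langle\theta,x-x'\rangle|/n$. By Proposition 2 and (T2), with probability at least $1-\delta/2$,
$$\sup_{\mathbb S^{d-1}}W\lesssim\epsilon,\qquad\|W\|_{\psi_2(\rho_0)}\lesssim s\epsilon.\tag{A12}$$
Since $D\le pW$ on the sphere, we get $\mathrm{Gap}(\rho)\lesssim\epsilon$. It remains to prove that $\mathrm{Gap}(\rho)\lesssim(s^2K(\rho))^r\epsilon$.

**Step 1: a pointwise bound.** Let $\bar u=u(1-u)$ and
$$M(\theta)=\int e^{\langle\theta,x\rangle^2/s^2}\,d(\mu+\nu+\mu_n+\nu_n)(x).$$
By the definition of $s$, we have $\int M\,d\rho_0\le8$ for every sample. By Markov's inequality, the four projected quantile functions at $u$ are bounded in absolute value by $\min\{1,s\sqrt{\log(M/\bar u)}\}$.

Let $e_\theta(u)$ be the sum of the absolute quantile errors of the two samples, so that $W(\theta)=\int_0^1e_\theta$. Since $2r\le p$, the mean value theorem gives
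$$D(\theta)\lesssim s^{2r-1}\int_0^1e_\theta(u)\,\big(\log(M(\theta)/\bar u)\big)^{r-1/2}du.$$
For $t\ge1$, distinguish whether or not $\log(1/\bar u)\le8t$. This gives
$$(\log(1/\bar u))^{r-1/2}\lesssim t^{r-1/2}+e^{-t}\bar u^{-1/4}.$$
Set $H(\theta)=\int_0^1e_\theta(u)\bar u^{-1/4}du$, and choose $t=t(\theta)=\log(e+H(\theta)/(s\epsilon))$. Then
$$D\lesssim s^{2r-1}\big\{(\log M+t)^{r-1/2}\,W+s\epsilon\big\}.\tag{A13}$$

**Step 2: the prior mean of $H$.** Let $F$ and $\hat F$ be the distribution functions of $\theta_\sharp\mu$ and $\theta_\sharp\mu_n$. By Fubini's theorem, the contribution of $\mu$ to $H$ is
$$H_\mu(\theta)=\int_{\mathbb R}\Big|\int_{F(y)}^{\hat F(y)}\bar u^{-1/4}du\Big|\,dy.$$
For $u$ between $F(y)$ and $\hat F(y)$, we have $\bar u\le Me^{-y^2/s^2}$.

Let $\mathrm{kl}(\theta,y)$ be the KL divergence of $\mathrm{Bernoulli}(\hat F(y))$ from $\mathrm{Bernoulli}(F(y))$. We have $\bar u^{-1/2}\le u^{-1/2}+(1-u)^{-1/2}$, and KL dominates the squared Hellinger distance. Hence
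$$\Big|\int_F^{\hat F}\bar u^{-1/2}du\Big|\le2\big|\sqrt{\hat F}-\sqrt F\big|+2\big|\sqrt{1-\hat F}-\sqrt{1-F}\big|\le\sqrt{8\,\mathrm{kl}}.$$
With $\gamma=\mathcal N(0,2s^2)$, it follows that
$$\int H_\mu\,d\rho_0\lesssim s\iint M^{1/4}\sqrt{\mathrm{kl}}\;d\gamma\,d\rho_0\lesssim s\Big(\iint\mathrm{kl}\;d\gamma\,d\rho_0\Big)^{1/2}.$$

For fixed $(\theta,y)$, Chernoff's bound gives $\mathbb P(n\,\mathrm{kl}>z)\le2e^{-z}$, so $\mathbb Ee^{n\,\mathrm{kl}/2}\le3$. By Jensen's inequality, the same exponential moment bound holds for $\iint\mathrm{kl}\,d\gamma\,d\rho_0$. The argument for $\nu$ is identical. Thus $\int H\,d\rho_0\lesssim s\epsilon$ with probability at least $1-\delta/2$.

**Step 3: change of measure.** On these two events, $\int e^{t}d\rho_0\lesssim1$ and $\int Md\rho_0\le8$. Lemma A1 and (A12) give
$$\int(\log M+t)\,d\rho\lesssim K(\rho),\qquad\int W^2d\rho\lesssim s^2\epsilon^2K(\rho).$$
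Integrate (A13), and apply the Cauchy–Schwarz and Jensen inequalities, using $0\le2r-1\le1$. We obtain $\int D\,d\rho\lesssim s^{2r}K(\rho)^r\epsilon$. ∎

### A2.5 Proof of Theorem 4

Take $\alpha=2$, $\|\cdot\|_*=\|\cdot\|_\Sigma$ and $\xi\sim\mathcal N(0,\Sigma)$. Set
$$\Psi(v,y)=\frac{v^{p-1}y}{\sqrt n}+\frac{y^p}{n^r},\qquad\text{so that}\qquad v^p\Phi_{p/2}(k)=\Psi(v,v\sqrt k).$$

Let $T$ be finite and $w=w(T)$. Then $\max_T\|\theta\|_\Sigma\le2w$, and $D(\theta)=0$ almost surely when $\|\theta\|_\Sigma=0$. For $i\ge0$, consider the shell
$$\{\theta\in T:\ 2^{-i}w<\|\theta\|_\Sigma\le2^{1-i}w\}.$$
By (A1), it is $(2^{1-i}w,k_i)$-regular for $k_i=C(4^i+\ell)$. Apply Proposition 1 to every shell. For $C$ large enough, with probability at least $1-\delta/5$,
$$D(\theta)\le C_1\big\{\Psi(\|\theta\|_\Sigma,w(T))+\|\theta\|_\Sigma^p\Phi_{p/2}(\ell)\big\}\qquad\text{for all }\theta\in T.\tag{A14}$$

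Define $N(\theta)\ge0$ as the unique solution of
$$\Psi(\|\theta\|_\Sigma,N(\theta))=\big(D(\theta)/C_1-\|\theta\|_\Sigma^p\Phi_{p/2}(\ell)\big)_+.$$
This function is continuous and positively homogeneous of degree one. By (A14), it satisfies the assumption of Theorem 2.

We have $\mathbb E\|\xi\|\le\sqrt\tau$ and $\mathbb E\|\xi\|_{\rho_0}\le s\sqrt\tau$. Lemma A2(b), followed by a Gaussian union bound for fixed $\Theta$, also gives $\mathbb E\|\xi\|_{\rho_0}\lesssim\mathbb Ew(\Theta)\lesssim\sigma$. So with probability at least $1-\delta$, we have $N\le\sqrt\tau$ on the sphere and $\int N^2d\rho\lesssim V(\rho)$ for all $\rho$.

By the definition of $N$,
$$\mathrm{Gap}(\rho)\lesssim\frac1{\sqrt n}\int\|\theta\|_\Sigma^{p-1}N\,d\rho+\frac1{n^r}\int N^pd\rho+\Phi_{p/2}(\ell)\int\|\theta\|_\Sigma^p\,d\rho.\tag{A15}$$
On the sphere $\|\theta\|_\Sigma\le\sigma$, and $\int N^pd\rho\le\tau^{p/2-r}(\int N^2d\rho)^r$. This proves (4).

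Now let $\rho_0$ be uniform, so that $V(\rho)\lesssim\tau\kappa/d$. The map $\theta\mapsto\|\theta\|_\Sigma$ is $\sigma$-Lipschitz, with mean at most $\sqrt{\tau/d}$. Put
$$U=\sigma^{-1}\big(\|\theta\|_\Sigma-\sqrt{\tau/d}\big)_++N/\sqrt\tau.$$
Then $U\le2$. By (T4) and Lemma A1, $\int U^2d\rho\lesssim\kappa/d$. Hence $\int U\,d\rho\lesssim\sqrt{\kappa/d}$ and $\int U^pd\rho\lesssim(\kappa/d)^r$. Substituting $\|\theta\|_\Sigma\le\sqrt{\tau/d}+\sigma U$ and $N\le\sqrt\tau\,U$ in (A15) proves (5). ∎

### A2.6 Proof of Theorem 5

Take $\|\cdot\|_*=\sigma\|\cdot\|$. A single unit vector forms a $(\sigma,k)$-regular set for every $k\ge1$. With $C_2$ the implicit constant of Proposition 1, let
$$Z(\theta)=\inf\{k\ge1:\ D(\theta)\le C_2\sigma^p\Phi_b(k)\}.$$
Then $\mathbb P(Z(\theta)>k)\le Ce^{-k}$. By Fubini's theorem and Markov's inequality, $\int e^{Z/2}d\rho_0\le C/\delta$ with probability at least $1-\delta/2$. On this event, Jensen's inequality and Lemma A1 give
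$$\int D\,d\rho\lesssim\sigma^p\Phi_b\big(\|Z\|_{L^{\max(1,b)}(\rho)}\big)\lesssim\sigma^p\Phi_b(K_b(\rho)+\ell).$$

Every finite subset of the sphere contains a $4^{-j-1}$-net with at most $(3\cdot4^{j+1})^d$ points. It is therefore $(\sigma,k)$-regular for $k\ge3d$. Apply Proposition 1 with $k=3d+C\ell$ to an increasing sequence of finite sets with dense union. With probability at least $1-\delta/2$, this gives $\sup_{\mathbb S^{d-1}}D\lesssim\sigma^p\Phi_b(d+\ell)$. Taking the smaller of the two bounds completes the proof. ∎

## A3 Postponed Proofs for Section 4

### A3.1 Proof of Theorem 6

The last term of (5) is at most $C\ell^{p/2}\mathcal R(\kappa)$. The upper bounds therefore follow by integrating (2) and (5) over $\delta$. Since $\mathcal S_\kappa$ is nondecreasing in $\kappa$, it remains to prove the lower bounds for $\kappa\le d$. Write
$$f(\theta)=\mathrm W_p^p(\theta_\sharp\mu_n,\theta_\sharp\nu_n)-\mathrm W_p^p(\theta_\sharp\mu,\theta_\sharp\nu).$$

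**Mixing with the prior.** Let $A\ge1$ and $\mathrm{KL}(\rho\|\rho_0)\le A\kappa$. By convexity, $\rho'=(1-1/A)\rho_0+\rho/A$ has divergence at most $\kappa$. Since $\int f\,d\rho=A\int f\,d\rho'-(A-1)\int f\,d\rho_0$, we get
$$\mathcal S_{A\kappa}\le2A\,\mathcal S_\kappa.\tag{A16}$$
We may thus use distributions with divergence $O(\kappa)$. We also get $\mathcal S_\kappa\gtrsim(\kappa/d)\mathcal S_d$. Hence a lower bound proportional to $(\kappa/d)^{p/2}$, valid for all $\kappa\in[1,d]$, implies the same bound with $(\kappa/d)^r$.

**Pushing along a direction.** For a unit vector $e$, let $P_eg$ be obtained from $g$ by replacing its coordinate $\langle g,e\rangle$ with $|\langle g,e\rangle|+\sqrt\kappa$. If $g$ is standard Gaussian, the divergence of the law of $P_eg$ from that of $g$ is
$$\log2+\kappa/2+\sqrt{2\kappa/\pi}\le2\kappa.$$
Let $\rho_e$ be the law of $P_eg/\|P_eg\|$. The data processing inequality and the bound $\|P_eg\|\le\|g\|+\sqrt\kappa$ give
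$$\mathrm{KL}(\rho_e\|\rho_0)\le2\kappa,\qquad\int|\langle\theta,e\rangle|^pd\rho_e\gtrsim(\kappa/d)^{p/2}.\tag{A17}$$

**Step 1: two-point measures.** Let $\mu=\nu$ be uniform on $\{0,\Delta e\}$. Then $f(\theta)=\Delta^p|\langle\theta,e\rangle|^p|B-B'|/n$, where $B,B'$ are independent $\mathrm{Bin}(n,1/2)$ variables. Since $\mathbb E|B-B'|\gtrsim\sqrt n$, (A16) and (A17) give the lower bound for $\mathcal C_\Delta$.

If $\Delta=\sigma/2$ and $e=e_1$ is a top eigenvector of $\Sigma$, this pair belongs to $\mathcal C_\Sigma$. Thus $\mathcal S_\kappa(\mathcal C_\Sigma)\gtrsim\sigma^p(\kappa/d)^r/\sqrt n$. This is $\gtrsim\mathcal R(\kappa)$ when $\tau\le C_3\sigma^2$, for any fixed $C_3=C_3(p)$.

From now on, assume $\tau\ge C_3\sigma^2$ with $C_3\ge2$ large. The measures $\delta_0$ and $\mathcal N(0,\Sigma/4)$ are $\Sigma$-sub-Gaussian. At the cost of a factor $2^p$, we may work with $\mu=\mathcal N(0,\Sigma)$.

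**Step 2: the last term of $\mathcal R$.** If $p\le2$, take $\nu=\mu$, and let $e$ be the direction of the difference $\bar x-\bar y$ of the sample means. Then $f(\theta)\ge|\langle\theta,\bar x-\bar y\rangle|^p$, so
$$\mathbb E\int f\,d\rho_e\gtrsim(\kappa/d)^{p/2}(\tau/n)^{p/2}.$$

If $p>2$, take $\nu=\delta_0$, $\kappa=d$ and $e=x_1/\|x_1\|$. Now
$$f(\theta)=\frac1n\sum_i|\langle\theta,x_i\rangle|^p-\int|\langle\theta,x\rangle|^pd\mu.$$
The points $x_2,\dots,x_n$ are independent of $\rho_e$, so their centered terms have mean zero. Hence
$$\mathbb E\int f\,d\rho_e\ge(c\tau^{p/2}-C\sigma^p)/n\gtrsim\tau^{p/2}/n.$$
In both cases, (A16) gives
$$\mathcal S_\kappa(\mathcal C_\Sigma)\gtrsim\tau^{p/2}\Big(\frac\kappa{dn}\Big)^r.\tag{A18}$$

**Step 3: the other two terms.** Take $\nu=\delta_0$. Order the eigenvectors of $\Sigma$ by decreasing eigenvalue. Let $E'$ and $E''$ be spanned by those of odd and even rank. Then $e_1\in E'$, and $\Sigma$ has trace at least $(\tau-\sigma^2)/2\ge\tau/4$ on each subspace. Primes denote components in these subspaces.

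Draw a standard Gaussian vector $g=g'+g''$, independent of the data, and set
$$z'=P_{e_1}g',\qquad\varepsilon_i=\operatorname{sign}\langle z',x_i\rangle,\qquad U=\frac1n\sum_i\varepsilon_ix_i'',\qquad z''=P_{U/\|U\|}\,g''.$$
Let $z=z'+z''$, and let $\rho^\pm$ be the law of $(z'\pm z'')/\|z\|$ given the data. By the chain rule for KL, both have divergence at most $4\kappa$.

Since $\|z'+z''\|_\Sigma=\|z'-z''\|_\Sigma$, the population terms cancel in the difference below. By exchangeability of the sample,
$$\mathbb E\Big[\int f\,d\rho^+-\int f\,d\rho^-\Big]=\mathbb E\,\frac{|A+m+B|^p-|A-m-B|^p}{\|z\|^p},\tag{A19}$$
where
$$A=|\langle z',x_1\rangle|,\qquad m=\langle z'',U\rangle\ge\sqrt\kappa\,\|U\|,\qquad B=\langle z'',\varepsilon_1x_1''-U\rangle.$$

The vectors $\varepsilon_ix_i''$ are i.i.d. centered Gaussian, and independent of $g$ and $(x_i')_i$. Condition on $g$, $(x_i')_i$ and $U$. Then $A$, $m$ and $z$ are fixed, while $B$ is centered Gaussian with standard deviation at most $\|z''\|_\Sigma$.

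The function $\phi(t)=\mathbb E_B|t+B|^p$ is even and convex. The conditional mean of the numerator in (A19) is therefore
$$\phi(A+m)-\phi(|A-m|)\ge\phi(A+m)-\phi(\max(A,m))\ge\phi'(A)\min(A,m)\ge0.\tag{A20}$$

Let $v=\sqrt{\tau+\kappa\sigma^2}$. For suitable absolute constants, each of the following events has probability at least $0.9$:
$$\|z\|\le C\sqrt d,\qquad\|z''\|_\Sigma\le Cv,\qquad\|U\|\ge c\sqrt{\tau/n},\qquad A\ge cv.$$
The first two follow from Markov's inequality, using $\|z\|\le\|g\|+2\sqrt\kappa$ and
$$\|z''\|_\Sigma\le\|g''\|_\Sigma+\sigma\big(2|\langle g'',U/\|U\|\rangle|+\sqrt\kappa\big).$$
For the last two, a centered Gaussian vector $G\neq0$ satisfies $\mathbb Ee^{-\lambda\|G\|^2}\le(1+2\lambda\mathbb E\|G\|^2)^{-1/2}$. Hence $\mathbb P(\|G\|^2\le t\,\mathbb E\|G\|^2)\le C\sqrt t$. Apply this to $U$, to $\Sigma^{1/2}g'$, and to $\langle z',x_1\rangle$ given $z'$, and use $\|z'\|_\Sigma^2\ge\|g'\|_\Sigma^2+\kappa\sigma^2$.

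On the intersection of the four events, $\phi'(A)\ge\phi'(cv)\gtrsim v^{p-1}$. Indeed, for a standard Gaussian variable $\zeta$, the function
$$\varsigma\mapsto\mathbb E\big[|c+\varsigma\zeta|^{p-1}\operatorname{sign}(c+\varsigma\zeta)\big]$$
is continuous and positive on $[0,C]$. Combining (A16), (A19) and (A20), we get
$$\mathcal S_\kappa(\mathcal C_\Sigma)\gtrsim d^{-p/2}v^{p-1}\min\big\{v,\sqrt{\kappa\tau/n}\big\}.$$

If the minimum equals $v$, then $d^{-p/2}v^{p-1}\sqrt{\kappa\tau/n}\le(\kappa\tau/(dn))^{p/2}$, which is at most the right side of (A18). In all cases, therefore,
$$\mathcal S_\kappa(\mathcal C_\Sigma)\gtrsim d^{-p/2}v^{p-1}\sqrt{\frac{\kappa\tau}n}\gtrsim\Big(\frac\tau d\Big)^{p/2}\sqrt{\frac\kappa n}+\Big(\frac\kappa d\Big)^{p/2}\sigma^{p-1}\sqrt{\frac\tau n}.$$
By (A16), the exponent $p/2$ in the last term can be replaced by $r$. Together with (A18), this gives $\mathcal S_\kappa(\mathcal C_\Sigma)\gtrsim\mathcal R(\kappa)$. ∎

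### A3.2 Proof of Corollary 1

(i) Let $t=\mathrm{KL}(\rho\|\rho_0)+\log(1/\delta)$. For $p\le2$, we have $\Phi_{p/2}(k)\le2\sqrt{k/n}+k/n$. Theorem 5 with $\alpha=2$ therefore gives
$$\mathrm{Gap}(\rho)\le C\sigma^p\big(n^{-1/2}+\sqrt{t/n}+t/n\big).$$
The second term is at most $t/(2\lambda)+C^2\lambda\sigma^{2p}/(2n)$. The third is at most $t/(2\lambda)$ when $\lambda\le n/(2C\sigma^p)$.

(ii) Take $\rho_e$ from (A17), with $\kappa=d$ and $e=x_1/\|x_1\|$. Let $\rho=(1-\frac1{2d})\rho_0+\frac1{2d}\rho_e$. Then $\mathrm{KL}(\rho\|\rho_0)\le1$, and
$$\mathrm{SW}_p^p(\mu_n,\nu_n;\rho)\gtrsim\frac{\|x_1\|^p}{dn}.$$
Since $p>2$, this tends to infinity in probability as $d\to\infty$. On the other hand, $\mathrm{SW}_p^p(\mu,\nu;\rho)$ is the $p$-th absolute moment of a standard Gaussian variable, whatever $d$ is. So (1) fails with probability tending to one. ∎
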